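\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
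\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Joint Covariance Estimation with Ill-Conditioned Linear Structure: A Computational Threshold under Cryptographic Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the joint estimation of $K$ Gaussian covariance matrices of size $p\times p$ from $n$ samples each. The matrices lie in an unknown $r$ dimensional subspace, their eigenvalues belong to $[1,\kappa]$, and the error is measured relative to each covariance. With unlimited computation, $n$ of order $r\log p$ suffices as soon as $K\geqslant p^2$, for every $\kappa$. We give a polynomial time algorithm which needs $n$ of order $r\log^3(\kappa pn)$, provided that $K$ exceeds $\kappa^2$ times a fixed polynomial in $p$, $n$ and $\log\kappa$. Our main result is a conditional converse. Fix $\eta>0$ and assume that continuous learning with errors is exponentially hard. If $K$ is polynomial in $p$, $K\leqslant\kappa^2/(rp^\eta)$ and $\log^2p\leqslant r\leqslant p^{2-\eta}$, then every polynomial time estimator needs $n\geqslant rp^\delta$ in the worst case, where $\delta>0$ depends on $\eta$ and on the degrees of the polynomials. Slightly smaller gaps follow from nearly exponential hardness of learning parity with noise or of learning with errors. Under any of these assumptions the exponent $2$ of $\kappa$ is sharp.
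\end{abstract}

\section{Introduction}
Linear structure is a classical remedy for the shortage of samples in covariance estimation \cite{anderson}. Soloveychik and Wiesel \cite{sw} proposed to learn the structure instead of postulating it. In their model many groups of measurements have different covariances, all lying in one unknown low dimensional subspace. They derived a Cram\'er-Rao Bound (CRB) which suggests that, when the groups are numerous, each group needs about as many samples as the dimension of the subspace. To approach it they applied a Truncated SVD (TSVD) to the sample covariances.

The two bounds stated in \cite{sw} differ in one essential respect. The lower bound scales with the square of the smallest eigenvalue of the covariances, and the upper bound with at least the square of the largest. The ratio $\kappa$ of these eigenvalues is huge in applications such as adaptive radar, where the covariance is estimated in order to be inverted and the weak directions matter most. For a single unstructured matrix this is harmless: the performance of the sample covariance in adaptive filtering does not depend on the true covariance \cite{rmb}. Can a structure also be \emph{learned} at a cost independent of the conditioning?

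We show that the answer is positive statistically and, under cryptographic assumptions, negative computationally. We also determine the power of $\kappa$ at which the obstacle disappears.
\begin{itemize}
\item An estimator with unlimited running time attains the CRB rate in relative error, up to a logarithm, with no condition on the eigenvalues (Theorem \ref{th_stat}).
\item Assume one of the hardness hypotheses of Corollary \ref{cor_tiers}. If $K$ is polynomial in $p$ and somewhat smaller than $\kappa^2/r$, then every polynomial time estimator misses this rate, in the worst case, by a polynomial or almost polynomial factor in $p$ (Theorem \ref{th_hard}). This holds for all $\log^2p\leqslant r\leqslant p^{2-\eta}$ and whatever the form of the output.
\item If $K$ exceeds $\kappa^2$ times a fixed polynomial in $p$, $n$ and $\log\kappa$, a new polynomial time algorithm attains the rate up to logarithms (Theorem \ref{th_alg}).
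\end{itemize}

The dimension of the span of many covariances is tested in \cite{mwy}, and subspace recovery from small groups with non-isotropic noise is treated in \cite{duchi}. The computational lower bounds known to us for related models are of other kinds. They concern low degree polynomials \cite{agterberg}, Boolean concept classes \cite{bairaktari}, algorithms forced to output a low rank matrix \cite{gillis,chawin}, or Gaussian mixtures with unlabeled samples \cite{clwe}. In our setting the group of every sample is known and the output is unrestricted.

The proofs build on several known ideas. Approximating a periodic function by a polynomial on the bulk of a distribution underlies the hardness results for noisy halfspaces \cite{daniely,tiegel1} and the non-rigidity of Hadamard matrices \cite{alman}. The cosine of a hidden phase is used in \cite{szb}, the encoding of polynomials by affine matrices goes back to \cite{valiant}, and simulation by signed kernels is developed in \cite{lbp}. Two steps are specific to our problem. A few free coefficients per group repair \emph{all} the errors of the polynomial approximation. A matrix identity then confines the remaining dependence on the secret to the strong directions, which produces the exponent $2$. Our algorithm combines weighted projections \cite{anderson}, recursive preconditioning \cite{klsu}, products of independent samples \cite{duchi} and a subspace that grows after failures \cite{bbv}. Its new ingredient is the correlation of a raw sample with a whitened residual. Theorem \ref{th_stat} is a standard application of minimum distance estimation \cite{dl} and serves as the benchmark.

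Section \ref{sec_prob} sets up the model. Section \ref{sec_low} contains the benchmark and the lower bound, and Section \ref{sec_alg} the algorithm and its analysis. Auxiliary proofs are collected in the Appendices.

\subsection{Notations}
The space $\mathcal S(p)$ of symmetric $p\times p$ matrices has dimension $l=p(p+1)/2$ and carries the inner product $\ip{\A}{\B}=\Tr(\A\B)$. We write $\norm{\cdot}_F$ for the Frobenius norm, $\norm{\cdot}$ for the Euclidean and operator norms, and $\preceq$ for the positive semidefinite order. For $\W\succ0$ put $\norm{\A}_\W=\norm{\W^{-1/2}\A\W^{-1/2}}_F$. The Kronecker product is $\otimes$, total variation distance is TV, and Kullback-Leibler divergence is KL. Logarithms are natural and $C_1,C_2,C_3$ are universal constants.

Running time counts arithmetic operations and random draws on numbers with polynomially many digits. As is customary for continuous problems, rounding errors are not tracked.

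\section{Problem Formulation and Examples}
\label{sec_prob}
We observe independent vectors
\[
\x_k^i\sim\NN(\bm0,\Q_k),\qquad i=1,\dots,n,\quad k=1,\dots,K.
\]
Let $\mathcal F(r,\kappa)$ consist of the tuples $(\Q_1,\dots,\Q_K)$ whose linear span $\LL\subset\mathcal S(p)$ has dimension at most $r$ and which satisfy $\I\preceq\Q_k\preceq\kappa\I$. In $\mathcal F(r,\infty)$ the eigenvalue condition is replaced by $\Q_k\succ0$. The affine model of \cite{sw} is covered by increasing $r$ by one. The loss and the risk are
\[
d(\widehat\Q,\Q)=\min\{1,\norm{\widehat\Q-\Q}_\Q\},\qquad
\mathcal R=\frac1K\sum_{k=1}^K\EE\,d(\widehat\Q_k,\Q_k).
\]
If $d(\widehat\Q,\Q)\leqslant\epsilon<1$, the variance of every linear filter is estimated within a factor $1\pm\epsilon$. Moreover, for positive definite matrices \cite[Theorem 1.1]{dmr} gives
\begin{equation}
\tfrac1{100}\,d(\widehat\Q,\Q)\leqslant{\rm TV}\big(\NN(\bm0,\widehat\Q),\NN(\bm0,\Q)\big)\leqslant\tfrac32\,d(\widehat\Q,\Q).
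\label{eq_tv}
\end{equation}

Large values of $\kappa$ arise naturally.
\begin{itemize}
\item \textbf{Clutter plus noise}: $\Q_k=\I+\sum_jz_{kj}\A_j$, where $\A_j\succeq0$ are unknown interference signatures. The powers $z_{kj}$ range from zero to far above the noise level.
\item \textbf{Uncalibrated arrays}: $\Q_k=\A\mathbf T_k\A^T$ with unknown $\A$ and Toeplitz $\mathbf T_k$. Deep spectral nulls make $\mathbf T_k$ nearly singular.
\end{itemize}
In both cases the weak directions move with $k$, so a common change of basis need not remove the ill-conditioning.

\section{Lower Performance Bounds}
\label{sec_low}
\subsection{The Statistical Benchmark}
The model has $r(l+K-r)$ degrees of freedom \cite[Lemma 1]{sw}. Accordingly, we call $\sqrt{r(l+K)/(nK)}$ the CRB rate.

\begin{theorem}
\label{th_stat}
There is an estimator which on all of $\mathcal F(r,\infty)$ satisfies
\[
\mathcal R\leqslant C_1\sqrt{\frac{r(l+K)\log(2p)}{nK}}.
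\]
\end{theorem}
\begin{proof}
See Appendix \ref{ap_stat}.
\end{proof}

\subsection{Hardness Assumptions}
One definition covers the three problems we use.

\begin{definition}
A phase problem of dimension $N$ is given by laws of $\av,\sv\in\mathbb R^N$ and $e\in\mathbb R$, the law of $\sv$ being samplable in time polynomial in $N$, such that:
\begin{enumerate}
\item $\PP(\norm\av>2\sqrt N)\leqslant\exp(-N/2)$, and $\norm\sv\leqslant6\sqrt N$ always;
\item for each $\av$ in the support with $\norm\av\leqslant2\sqrt N$ and all $z>0$,
\[
\PP_\sv\big(|\ip\av\sv|\geqslant12z\sqrt N\big)\leqslant2\exp(-z^2/2),\qquad\EE_\sv\cos^2\ip\av\sv\geqslant1/3;
\]
\item $e$ is symmetric, and $c_j=\EE\cos(je)$ is known and at least $\exp(-j^2)$ for every integer $j$.
\end{enumerate}
One observes pairs $(\av_k,b_k)$ with i.i.d.\ $\av_k$. In the planted case $b_k=\ip{\av_k}{\sv}+e_k\bmod2\pi$, with a single random secret $\sv$ and i.i.d.\ $e_k$. In the null case the $b_k$ are i.i.d., independent of the $\av_k$, and uniform on a fixed nontrivial closed subgroup of the circle.

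The problem is $\Lambda$-hard if no randomized, possibly nonuniform, test using at most $\Lambda$ samples and operations has acceptance probabilities in the two cases that differ by $1/\Lambda$ or more.
\end{definition}

\begin{itemize}
\item \textbf{Continuous learning with errors (CLWE)} \cite{clwe}. Here $\av\sim\NN(\bm0,\I)$, $e\sim\NN(0,1)$, and $\sv$ is uniform on the sphere of radius $2\sqrt{2\pi N}$. The tail bound is concentration on the sphere. For $N\geqslant3$, $\EE_\sv\cos(2\ip\av\sv)$ is an average of values of $\sin(x)/x\geqslant-1/3$, which gives the second inequality in 2). Worst case lattice problems with polynomial approximation factors reduce quantumly to CLWE \cite{clwe}. They are conjectured to need exponential time, see \cite[Assumption 1.4]{tiegel2}.
\item \textbf{Learning parity with noise (LPN)}. Here $\av$ is uniform on $\{0,1\}^N$, the entries of $\sv$ independently equal $0,\pi,-\pi$ with probabilities $\frac12,\frac14,\frac14$, and $e\in\{0,\pm\pi\}$ is nonzero with probability $\frac14$. The signs do not affect the observations. The tail bound is Hoeffding's inequality. The algorithm of \cite{bkw} takes time $\exp(O(N/\log N))$.
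\item \textbf{Learning with errors (LWE)} \cite{regev}, in dimension $N_0$ with a polynomial modulus $q_0\leqslant2^\ell$. Rescale to the circle and raise the noise to $\NN(0,1)$. Let $\av$ list the binary digits of the public vector. For each coordinate $s$ of the uniform secret, let $\sv$ list the representatives in $[-\pi,\pi]$ of $2\pi2^is/q_0$, $0\leqslant i<\ell$, with ties broken by fair coins. Pad with zeros to any $N\geqslant N_0\ell^2$. Then $\ip\av\sv$ is a sum of $N_0$ independent symmetric terms bounded by $\pi\ell$, and modulo $2\pi$ it is uniform on a subgroup. This gives 2), with $N_0$ of order $N/\log^2N$.
\end{itemize}

\subsection{The Computational Bound}
\begin{theorem}
\label{th_hard}
For every integer $C\geqslant1$ there is $C'$ with the following property. Let $p,h$ be integers with $C'\leqslant h\leqslant(\log p)^{1/C'}$, and set
\[
t=\Big\lfloor\frac{\log p}{40C\log h}\Big\rfloor,\qquad N=ht,\qquad\delta=h^{-C'}.
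\]
Assume that some phase problem of dimension $N$ is $p^{C'}$-hard, and let
\begin{equation}
K,n\leqslant p^C,\qquad\delta^{-1}\log p\leqslant r\leqslant p^{2-1/C},\qquad K\leqslant\frac{\kappa^2}{rp^{1/C}}.
\label{eq_range}
\end{equation}
Then the following hold for every estimator using at most $p^C$ operations.

(a) On some member of $\mathcal F(r,\kappa)$,
\[
\frac1K\sum_k\PP\Big(d(\widehat\Q_k,\Q_k)\leqslant\tfrac1{400}\min\big\{1,\sqrt{rp^\delta/n}\big\}\Big)\leqslant p^{-\delta}.
\]

(b) If also $r\leqslant p^{1-1/C}$ and $n\leqslant rp^\delta$, then on some member of $\mathcal F(r,\kappa)$,
\[
\frac1K\sum_k\PP\big(p^{-\delta}\Q_k\preceq\widehat\Q_k\preceq p^\delta\Q_k\big)\leqslant p^{-\delta}.
\]
\end{theorem}

\begin{proof}
The argument has four stages. We encode cosines of hidden phases in a small space of matrices and build the covariances from them. We then show that the data reveal almost nothing besides these cosines. Finally we turn a successful estimator into a test. Put
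\[
\gamma=1000C^2,\quad\Gamma=h^t,\quad J=4h^\gamma,\quad m_0=\lceil\exp(N/(8h^\gamma))\rceil,\quad\rho=m_0^{1/40}.
\]
If $C'$ is large enough in terms of $C$, then $N\geqslant h\log p/(80C\log h)\geqslant\log p\geqslant h^{C'}$, and consequently
\begin{equation}
\begin{gathered}
\Gamma^{40C}\leqslant p\leqslant\Gamma^{80C},\qquad J\leqslant t/2,\qquad2NJ\leqslant\delta^{-1}\log p,\\
\max\{p^\delta,e^J,N^3\}\leqslant\rho,\qquad m_0\leqslant\Gamma,\qquad p^{C+3}\leqslant e^{N/20}.
\end{gathered}
\label{eq_par}
\end{equation}
We use these inequalities freely. We may also assume that $h$, and so $J$, $N$ and $\rho$, exceed any given universal constant.

\emph{Stage 1: encoding.} Let $\mathcal V$ be the span of $x^{t-J},\dots,x^{t-1}$ and of the Taylor polynomial of $\cos x$ at zero of order $t-J-1$. Thus $\dim\mathcal V=J+1$, which is much smaller than $m_0$.

\begin{lemma}
\label{lem_int}
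Fix $\av$ in the support with $\norm\av\leqslant2\sqrt N$ and draw independent secrets $\sv_1,\dots,\sv_{m_0}$. With probability at least $1-e^{-N}$ there is $P(x)=\sum_iw_ix^i$ in $\mathcal V$ with
\begin{equation}
\max_j|P(\ip\av{\sv_j})-\cos\ip\av{\sv_j}|\leqslant p^{-C-2},\qquad\sum_i|w_i|(12N)^i\leqslant\Gamma^2.
\label{eq_int}
\end{equation}
\end{lemma}

Let $D=\binom{N+t}t\leqslant(e(h+1))^t\leqslant\Gamma^2$. Denote the first basis vector of $\mathbb R^D$ by $\ev_0$, and put $\Pm_0=\ev_0\ev_0^T$ and $\Pm_1=\I-\Pm_0$.

\begin{lemma}
\label{lem_pen}
There are explicit $D\times D$ matrices $\bm\Psi(\av)$ and $\B(P,\sv,\av)$, $P\in\mathcal V$, such that:
\begin{enumerate}
\item $\bm\Psi$ is invertible, $\bm\Psi^T\ev_0=\ev_0$, and $\mathbf H(\av)=\bm\Psi^T\Pm_1\bm\Psi$ is an affine function of the $2N$ numbers $a_i,a_i^2$;
\item $\B$ is linear in $P$ and affine in $\av$, and
\[
\bm\Psi^{-T}\B\bm\Psi^{-1}=P(\ip\av\sv)\Pm_0+\mathbf E,\qquad\mathbf E=\Pm_1\mathbf E\Pm_1;
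\]
\item if $\norm\av\leqslant2\sqrt N$, $\norm\sv\leqslant6\sqrt N$ and $P$ satisfies the second bound in (\ref{eq_int}), then $\norm{\bm\Psi},\norm{\bm\Psi^{-1}}\leqslant\Gamma^2$ and $\norm{\mathbf E}_F\leqslant\Gamma^5$.
\end{enumerate}
\end{lemma}
Both lemmas are proved in Appendix \ref{ap_enc}.

\emph{Stage 2: the covariances.} Let $g=\lfloor r/(2NJ)\rfloor\geqslant1$. Define $q,m,\theta$ and $\nu=qm$ by
\begin{align*}
&\text{(a)}&q&=\lfloor\sqrt g\rfloor,&m&=qm_0,&\theta^2&=\min\{1/\nu,\ \rho^{-10}/n\},\\
&\text{(b)}&q&=1,&m&=gm_0,&\theta^2&=\rho^{10}/\nu.
\end{align*}
In both cases $rm_0/(16NJ)\leqslant\nu\leqslant gm_0$, and
\begin{equation}
r\rho^{39}\leqslant\nu\leqslant r\Gamma\leqslant p^2,\quad n\theta^2\leqslant\rho^{-10},\quad\theta^2\nu\leqslant\rho^{10},\quad(q+m)D\leqslant p.
\label{eq_size}
\end{equation}

Index the entries of a $q\times m$ matrix by $j=1,\dots,\nu$, and split them into at most $g$ sets of size $m_0$. Draw independent secrets $\sv_1,\dots,\sv_\nu$ and vectors $\av_1,\dots,\av_K$. Let $\Y_k$ be the $q\times m$ matrix with entries $Y_{kj}=\cos\ip{\av_k}{\sv_j}$.

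Let $\mathcal E$ be the event that for every $k$ we have $\norm{\av_k}\leqslant2\sqrt N$, $\norm{\Y_k}_F^2\geqslant\nu/4$, and each of the sets admits a polynomial as in Lemma \ref{lem_int}. By that lemma and Hoeffding's inequality,
\[
\PP(\mathcal E^c)\leqslant K(e^{-N/2}+e^{-\nu/72}+ge^{-N})\leqslant1/p.
\]
Outside $\mathcal E$ take all the covariances equal to $\I$. On $\mathcal E$ let $P_{kj}$ be the polynomial of group $k$ for the set containing $j$. Let $\widetilde\Y_k$ have entries $P_{kj}(\ip{\av_k}{\sv_j})$, and let $\B_k$ be the $q\times m$ array of blocks $\B(P_{kj},\sv_j,\av_k)$. With $M=\sqrt{K\nu}\,\Gamma^7$ define
\begin{equation}
\Q_k=M\,\I_{q+m}\otimes\mathbf H(\av_k)+
\begin{pmatrix}(\I_q+\theta^2\widetilde\Y_k\widetilde\Y_k^T)\otimes\Pm_0&\theta\B_k\\\theta\B_k^T&\I_m\otimes\Pm_0\end{pmatrix}.
\label{eq_Q}
\end{equation}

Given the secrets, these matrices lie in a common small subspace. The constant terms and $\mathbf H$ account for $2N+1$ dimensions, and $\widetilde\Y_k\widetilde\Y_k^T$ for at most $q^2\leqslant g$. The blocks of $\B_k$ belonging to one set are bilinear in a single element of $\mathcal V$ and in $(1,\av_k)$. The total is at most
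\[
2N+1+g+g(N+1)(J+1)\leqslant2NJg\leqslant r.
\]

Let $\bm\Theta_k=\I_{q+m}\otimes\bm\Psi(\av_k)$. Lemma \ref{lem_pen} gives the key identity
\begin{equation}
\Q_k=\bm\Theta_k^T\big[\bm\Sigma(\widetilde\Y_k)\otimes\Pm_0+M\,\I\otimes\Pm_1+\bm\Delta_k\big]\bm\Theta_k,\qquad
\bm\Sigma(\Y)=\begin{pmatrix}\I+\theta^2\Y\Y^T&\theta\Y\\\theta\Y^T&\I\end{pmatrix},
\label{eq_key}
\end{equation}
where $\bm\Delta_k$ acts only on the range of $\I\otimes\Pm_1$ and $\norm{\bm\Delta_k}_F^2\leqslant2\theta^2\nu\Gamma^{10}\leqslant M^2/4$. The matrix $\bm\Sigma(\Y)$ is the covariance of $(\uv,\vv)$ in the regression
\begin{equation}
\uv=\theta\Y\vv+\bm\zeta,\qquad\vv\sim\NN(\bm0,\I_m),\quad\bm\zeta\sim\NN(\bm0,\I_q).
\label{eq_reg}
\end{equation}
Both it and its inverse have norm at most $(1+\theta\norm\Y_F)^2$, which for $\Y=\widetilde\Y_k$ is at most $\Gamma$. Hence $\Gamma^{-5}\I\preceq\Q_k\preceq2M\Gamma^4\I$.

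Pad $\Q_k$ with an identity block to size $p$ and multiply it by $\Gamma^5$. The resulting tuple belongs to $\mathcal F(r,\kappa)$, because
\[
(2M\Gamma^9)^2=4K\nu\Gamma^{32}\leqslant Kr\Gamma^{40}\leqslant Krp^{1/C}\leqslant\kappa^2.
\]
The accuracy requirements in (a) and (b) are invariant under scaling. They are also inherited by compressions $\Q\mapsto\bm\Phi^T\Q\bm\Phi$ with $\bm\Phi$ of full column rank, since $\Q^{1/2}\bm\Phi(\bm\Phi^T\Q\bm\Phi)^{-1/2}$ is an isometry. We therefore suppress the padding and the scaling. Sampling from the $\Q_k$ will be called the \emph{true experiment}.

\emph{Stage 3: what the data reveal.} In the \emph{ideal experiment} we use (\ref{eq_key}) with $\bm\Delta_k=\bm0$ and with $\Y_k$ in place of $\widetilde\Y_k$, both on and off $\mathcal E$. The bracket in (\ref{eq_key}) is block diagonal, so the divergences of its two blocks add. Use (\ref{eq_reg}) for the first block, and $x-\log(1+x)\leqslant x^2$, $|x|\leqslant\frac12$, for the second. Given any outcome in $\mathcal E$,
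\begin{equation}
{\rm KL}(\text{true}\,\|\,\text{ideal})\leqslant\frac n2\sum_k\Big(\theta^2\norm{\widetilde\Y_k-\Y_k}_F^2+\frac{\norm{\bm\Delta_k}_F^2}{M^2}\Big)\leqslant2\Gamma^{-4}.
\label{eq_kl}
\end{equation}
By Pinsker's inequality the two joint laws of the secrets, the $\av_k$ and the data are within $\Gamma^{-2}+1/p$ in TV.

The ideal experiment depends on the secrets only through the cosines. The next lemma, proved in Appendix \ref{ap_sim}, allows us to simulate it from noisy phases.

\begin{lemma}
\label{lem_sim}
Let $0\leqslant\mu\leqslant\rho^{-4}$. There is a randomized map, computable in time polynomial in $N$, which for every real $x$ sends $b=x+e\bmod2\pi$ to a variable within $e^{-N/20}$ of $\NN(\mu\cos x,1)$ in TV.
\end{lemma}

\emph{Stage 4: the test.} Call group $k$ \emph{successful} if the event in (a), respectively (b), occurs. Suppose that the average probability of success exceeds $p^{-\delta}\geqslant1/\rho$ on all of $\mathcal F(r,\kappa)$.

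We first extract information on $\Y_k$ from $\widehat\Q_k$. Put $\bm\Phi_k=\bm\Theta_k^{-1}(\I\otimes\ev_0)$ and $\widehat{\bm\Sigma}_k=\bm\Phi_k^T\widehat\Q_k\bm\Phi_k$. By (\ref{eq_key}), $\bm\Phi_k^T\Q_k\bm\Phi_k=\bm\Sigma(\widetilde\Y_k)$. Consider a successful group on $\mathcal E$.

In case (a) let $\theta\widehat\Y_k$ be the upper right block of $\widehat{\bm\Sigma}_k$. Here $\norm{\bm\Sigma(\widetilde\Y_k)}\leqslant5$, and the relative error is at most $\theta\sqrt\nu/400$ by (\ref{eq_size}). Thus $\norm{\widehat\Y_k-\widetilde\Y_k}_F\leqslant\sqrt\nu/80$.

In case (b) let $\widehat\Y_k^T$ be a leading unit eigenvector of the lower right block $\widehat\Sm$ of $\widehat{\bm\Sigma}_k^{-1}$. The corresponding true block is $\Sm=\I+\theta^2\widetilde\Y_k^T\widetilde\Y_k$, with leading eigenvalue $\lambda\geqslant\rho^{10}/5$, and $\rho^{-1}\Sm\preceq\widehat\Sm\preceq\rho\Sm$. The projector $\bm\Pi$ orthogonal to $\widetilde\Y_k^T$ satisfies $\bm\Pi\Sm^{1/2}=\bm\Pi$. Hence $\norm{\bm\Pi\widehat\Sm}\leqslant\rho\sqrt\lambda$, while $\norm{\widehat\Sm}\geqslant\lambda/\rho$. Therefore $\norm{\bm\Pi\widehat\Y_k^T}\leqslant\rho^2/\sqrt\lambda\leqslant3\rho^{-3}$.

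In both cases some multiple of $\widehat\Y_k$ is within $\sqrt\nu/40$ of $\Y_k$ in Frobenius norm. Let $\sigma_{kj}$ be the signs of the entries of $\widehat\Y_k$, taken to be zero when $\widehat\Y_k$ is undefined. We have ${\rm sign}(y')y\geqslant|y|-2|y'-y|$ and $\sum_j|Y_{kj}|\geqslant\norm{\Y_k}_F^2\geqslant\nu/4$. So on $\mathcal E$ success implies
\begin{equation}
\Big|\frac1\nu\sum_j\sigma_{kj}Y_{kj}\Big|\geqslant\frac14-\frac1{20}=\frac15.
\label{eq_corr}
\end{equation}

The test receives $(\av_k,b_k)$, $k=1,\dots,K$. It picks indices $j_*$ and $k_*$ uniformly and draws the secrets $\sv_j$, $j\neq j_*$, itself. The unknown secret plays the role of $\sv_{j_*}$.

It then generates the data of the ideal experiment. Only one scalar per group is out of its reach. Indeed, draw the $n$ vectors $\vv$ of group $k$ in (\ref{eq_reg}), and let $\mathbf w\in\mathbb R^n$ list the coordinate multiplied by $Y_{kj_*}$. After subtracting known terms, the $n$ values of the affected coordinate of $\uv$ have law $\NN(\theta Y_{kj_*}\mathbf w,\I_n)$. Only their component along $\mathbf w$ involves $Y_{kj_*}$. Its law is $\NN(\mu Y_{kj_*},1)$ with $\mu=\theta\norm{\mathbf w}$. By (\ref{eq_size}) and Gaussian concentration, $\mu\leqslant\rho^{-4}$ except with probability $e^{-N}$.

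If $k\neq k_*$ and $\mu\leqslant\rho^{-4}$, the test produces this scalar from $b_k$ by Lemma \ref{lem_sim}. Otherwise it uses a fresh $\NN(0,1)$ variable. It runs the estimator, computes
\[
Z=\cos(b_{k_*})\,\sigma_{k_*j_*}\cdot\frac1\nu\sum_{j\neq j_*}\sigma_{k_*j}Y_{k_*j}\in[-1,1],
\]
and accepts with probability $(1+Z)/2$. For large $C'$ this takes at most $p^{C'}$ operations.

The value $b_{k_*}$ was not used in generating the data. In the null case, therefore, $\EE Z=0$. In the planted case we may replace $\cos b_{k_*}$ by its conditional mean $c_1Y_{k_*j_*}$. The joint law of the indices, the secrets, the $\av_k$ and the data is then within
\[
\rho^{-4}+K(e^{-N/20}+e^{-N})+\Gamma^{-2}+1/p\leqslant2\rho^{-4}
\]
in TV of the true experiment with independent uniform $j_*,k_*$. The first term accounts for the group $k_*$. In the true experiment we average over $j_*$ and obtain
\[
\EE Z\geqslant c_1\Big[\EE_{\rm true}\Big(\frac1\nu\sum_j\sigma_{k_*j}Y_{k_*j}\Big)^2-\frac1\nu-4\rho^{-4}\Big]
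\geqslant c_1\Big[\frac{1/\rho-1/p}{25}-\frac1\nu-4\rho^{-4}\Big]\geqslant\frac1{100\rho},
\]
by (\ref{eq_corr}) and $c_1\geqslant1/e$. The advantage of the test is at least $1/(200\rho)\geqslant1/p$, which contradicts the hardness assumption.
\end{proof}

\begin{corollary}
\label{cor_tiers}
Fix $C$. For all large $p$, conclusions (a) and (b) hold in the range (\ref{eq_range}) with
\begin{enumerate}
\item a constant $\delta>0$, if CLWE is $\exp(cN)$-hard for some $c>0$;
\item $\delta=(\log\log p)^{-O(1)}$, if one of LPN, LWE, CLWE is $\exp(N/\log^AN)$-hard for some $A$;
\item $\delta=(\log p)^{-\epsilon}$ for any fixed $\epsilon\in(0,1)$, if one of them is $\exp(N^{1-\epsilon'})$-hard for every $\epsilon'>0$.
\end{enumerate}
Each hypothesis refers to all sufficiently large $N$.
\end{corollary}
\begin{proof}
Take $h$ to be a large constant, $\lceil(\log\log p)^{A+1}\rceil$, and $\lfloor(\log p)^{\epsilon/C'}\rfloor$, respectively. Since $h\log p/(80C\log h)\leqslant N\leqslant h\log p$, the assumed hardness exceeds $p^{C'}$. Decreasing $\delta$ only weakens the statement.
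\end{proof}

Under the first hypothesis, with $r$ of order $\log p$, $K=l$ and $\kappa=p^2$, the number of samples per group needed for a small constant risk is $O(\log^2p)$ without computational limits, but $p^{\Omega(1)}$ in polynomial time.

Theorem \ref{th_hard} also holds when the structured matrices to be estimated are the inverse covariances, as in \cite{sw2}. Use the matrices (\ref{eq_Q}) as inverse covariances. Then (\ref{eq_reg}) becomes $\vv=-\theta\Y^T\uv+\bm\zeta$ with standard normal $\uv$ and $\bm\zeta$, the bound (\ref{eq_kl}) holds for the reversed divergence, and the test exchanges the roles of $\uv$ and $\vv$ when it generates the data. The rest is unchanged.

\section{WSG Algorithm}
\label{sec_alg}
\subsection{The Basic Algorithm}
TSVD relies on second moments of the sample covariances, whose noise scales as $\kappa^2/\sqrt K$. We replace one of the two factors by a whitened residual, whose size is only logarithmic in $\kappa$. The noise then scales essentially as $\kappa/\sqrt K$. We call the resulting method Whitened Subspace Growing (WSG).

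Let $T=\lceil\log_2\kappa\rceil+1$. In each group set aside six samples: two called $\y_k$ and $\z_k$, and four control samples. From the others form $T$ independent sample covariances $\Sm_{k1},\dots,\Sm_{kT}$, each based on $n_0=\lfloor(n-6)/T\rfloor$ samples. Split the groups into $n$ batches of sizes between $K/(2n)$ and $2K/n$. Start from $\widehat\LL=\{\bm0\}$ and process the batches in turn. Below, $\Pi_\W$ is the projection onto the current $\widehat\LL$ in the norm $\norm\cdot_\W$, and $\Pi^\perp$ is the Frobenius projection onto $\widehat\LL^\perp$. A batch $\mathcal B$ is processed as follows.

\begin{enumerate}
\item \emph{Whitening.} For $k\in\mathcal B$ set $\W_{k1}=\kappa\I$, and for $\tau=1,\dots,T$,
\[
\A_{k\tau}=\Pi_{\W_{k\tau}}\Sm_{k\tau},\qquad\W_{k,\tau+1}=\A_{k\tau}+\tfrac14\W_{k\tau}.
\]
If $\W_{k,\tau+1}\not\succeq\I$, replace it by $\kappa\I$. Output $\widehat\Q_k=\A_{kT}$ if it is positive definite, and $\I$ otherwise.
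\item \emph{Residuals.} Let $\omega_{k\tau}$ be the indicator that all four control samples $\x$ satisfy $\x^T\W_{k\tau}^{-1}\x\leqslant8p$. Compute
\[
\bm\Xi_k=\sum_{\tau=1}^T\omega_{k\tau}\W_{k\tau}^{-1}\big(\y_k\y_k^T-\Pi_{\W_{k\tau}}(\y_k\y_k^T)\big)\W_{k\tau}^{-1}.
\]
\item \emph{Growing.} Form the linear operator on $\mathcal S(p)$
\[
\widehat\G(\A)=\frac1{|\mathcal B|}\sum_{k\in\mathcal B}\ip{\bm\Xi_k}{\A}\,\Pi^\perp(\z_k\z_k^T).
\]
If $\norm{\widehat\G}\geqslant1/n$, add its leading left singular vector to $\widehat\LL$.
\end{enumerate}
The running time is polynomial in $p,K,n$ and $\log\kappa$.

\subsection{How Large Does the Subspace Grow?}
The algorithm does not use $r$, yet it stops growing near the right dimension. In the next two lemmas, expectations are conditional on the preceding batches. For the current batch define
\[
\G_0(\A)=\frac1{|\mathcal B|}\sum_{k\in\mathcal B}\ip{\EE\bm\Xi_k}{\A}\Q_k,\qquad\G=\Pi^\perp\G_0=\EE\widehat\G,
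\]
and let $\beta_{k\tau}=\norm{\Q_k-\Pi_{\W_{k\tau}}\Q_k}_{\W_{k\tau}}$ be the whitened approximation error.

\begin{lemma}
\label{lem_res}
For every $\widehat\LL$ we have $\EE\norm{\bm\Xi_k}_F^2\leqslant(38pT)^2$ and
\begin{equation}
\frac1{|\mathcal B|}\sum_{k\in\mathcal B}\sum_\tau\EE\big[\beta_{k\tau}^2\bm1\{\W_{k\tau}\succeq\Q_k\}\big]\leqslant2r\norm\G.
\label{eq_bias}
\end{equation}
\end{lemma}
\begin{proof}
Condition on $\W=\W_{k\tau}$ and let $s=\Tr(\W^{-1}\Q_k)$. For $\x\sim\NN(\bm0,\Q_k)$ and $\lambda>0$ we have $\EE\exp(-\lambda\x^T\W^{-1}\x)\leqslant(2\lambda s)^{-1/2}$. Taking $\lambda=1/(16p)$ gives $\PP(\x^T\W^{-1}\x\leqslant8p)\leqslant\sqrt{8ep/s}$, and so $\EE\omega_{k\tau}\leqslant(8ep/s)^2$.

Since $\W\succeq\I$, the $\tau$-th term of $\bm\Xi_k$ has Frobenius norm at most $\omega_{k\tau}\y_k^T\W^{-1}\y_k$. By independence its second moment is at most $(8ep/s)^2\cdot3s^2\leqslant(38p)^2$. This proves the first claim.

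By the definition of $\Pi_\W$, the matrix $\bm\Xi_k$ is orthogonal to $\widehat\LL$. Averaging over $\y_k$ therefore gives
\[
\EE\ip{\bm\Xi_k}{\Pi^\perp\Q_k}=\EE\ip{\bm\Xi_k}{\Q_k}=\sum_\tau\EE[\omega_{k\tau}\beta_{k\tau}^2].
\]
The average of the left side over the batch is $\Tr\G$. It is at most $r\norm\G$, because the range of $\G_0$ lies in $\LL$. Finally, if $\W\succeq\Q_k$, then $s\leqslant p$, and Markov's inequality gives $\EE[\omega_{k\tau}\,|\,\W]\geqslant1/2$.
\end{proof}

\begin{lemma}
\label{lem_dim}
Let $R=38\kappa p^{3/2}T$. As long as every processed batch satisfies
\begin{equation}
\norm{\widehat\G-\G}\leqslant1/(4n),
\label{eq_conc}
\end{equation}
the number of updates is at most $r'=r\log(1+16n^2R^2)$.
\end{lemma}
\begin{proof}
Lemma \ref{lem_res} gives $\norm{\G_0}\leqslant R$. Consider the quadratic form
\[
F(\A)=\dist(\A,\widehat\LL)^2+(4nR)^{-2}\norm\A_F^2,\qquad\A\in\LL,
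\]
which can only decrease as $\widehat\LL$ grows. At an update let $\mathbf V$ be the leading right singular vector of $\widehat\G$, and put $\A=\G_0(\mathbf V)\in\LL$. Before the update $\dist(\A,\widehat\LL)=\norm{\G(\mathbf V)}_F\geqslant3/(4n)$. After it the distance is at most $\norm{(\G-\widehat\G)(\mathbf V)}_F\leqslant1/(4n)$.

Since $\norm\A_F\leqslant R$, the value $F(\A)$ shrinks by a factor of at least $9/2$, and hence so does $\det F$. The eigenvalues of $F$ always lie between $(4nR)^{-2}$ and $1+(4nR)^{-2}$, which gives the bound.
\end{proof}

\subsection{WSG Upper Performance Bound}
\begin{theorem}
\label{th_alg}
If $K\geqslant C_2\,\kappa^2p^4n^5\log^2(2\kappa)$, then on all of $\mathcal F(r,\kappa)$ the WSG algorithm satisfies
\[
\mathcal R\leqslant C_3\sqrt{\frac{r\log^3(2\kappa pn)}n}.
\]
\end{theorem}
\begin{proof}
If $n<2(T+6)$ the bound is trivial for large $C_3$, and we output $\I$. Otherwise $n_0\geqslant n/(2T)$.

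We first bound the error of a single group. Put
\[
\epsilon_k=\sum_\tau\norm{\A_{k\tau}-\Q_k}_{\W_{k\tau}}^2\bm1\{\W_{k\tau}\succeq\Q_k\}.
\]
If $\epsilon_k\leqslant1/16$, induction on $\tau$ gives $\Q_k\preceq\W_{k,\tau+1}\preceq\Q_k+\frac12\W_{k\tau}$, and no replacement occurs. Thus $\W_{kT}\preceq2\Q_k+2^{1-T}\kappa\I\preceq3\Q_k$ and $\norm{\A_{kT}-\Q_k}_{\Q_k}\leqslant3\sqrt{\epsilon_k}<1$. In all cases, therefore, $d(\widehat\Q_k,\Q_k)^2\leqslant16\epsilon_k$.

If $\W\succeq\Q_k$, each coordinate of $\Sm_{k\tau}$ in a $\norm\cdot_\W$-orthonormal basis has variance at most $2/n_0$. The matrix $\Sm_{k\tau}$ is independent of $\W_{k\tau}$. Together with (\ref{eq_bias}) this yields, conditionally on the preceding batches,
\begin{equation}
\frac1{|\mathcal B|}\sum_{k\in\mathcal B}\EE\epsilon_k\leqslant2r\norm\G+\frac{2T\dim\widehat\LL}{n_0}.
\label{eq_batch}
\end{equation}

Next, $\z_k$ is independent of $\bm\Xi_k$ and $\EE\norm{\z_k}^4\leqslant3p^2\kappa^2$. By Lemma \ref{lem_res} and the independence of the groups,
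\[
\EE\norm{\widehat\G-\G}_F^2\leqslant\frac{2n}K\cdot3p^2\kappa^2(38pT)^2.
\]
For large $C_2$, Markov's inequality shows that (\ref{eq_conc}) holds in all $n$ batches with probability at least $1-1/n$.

Call a batch \emph{regular} if at its start $\dim\widehat\LL\leqslant r'$ and $\norm\G\leqslant5/(4n)$. This property is determined by the preceding batches, so (\ref{eq_batch}) can be applied on it. When (\ref{eq_conc}) holds throughout, Lemma \ref{lem_dim} gives $\dim\widehat\LL\leqslant r'$, and every irregular batch triggers an update. The irregular batches then contain at most a fraction $2r'/n$ of the groups. By Jensen's inequality,
\[
\mathcal R^2\leqslant\frac1n+\frac{2r'}n+16\Big(\frac{5r}{2n}+\frac{4T^2r'}n\Big).
\]
It remains to note that $r'=O(r\log(2\kappa pn))$.
\end{proof}

Together the three theorems locate the threshold.

\begin{corollary}
\label{cor_thr}
Let $p\to\infty$, $r=\lceil\log^2p\rceil$ and $n=\lceil\log^6p\rceil$. Let $\kappa$ and $K\geqslant l$ be bounded by a polynomial in $p$, and consider the worst case risk over $\mathcal F(r,\kappa)$.
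\begin{enumerate}
\item The risk of the estimator of Theorem \ref{th_stat} tends to $0$.
\item If $K\geqslant\kappa^2p^5$, the risk of WSG tends to $0$.
\item If $K\leqslant\kappa^2p^{-\eta}$ for a fixed $\eta>0$, and any hypothesis of Corollary \ref{cor_tiers} holds, the risk of every polynomial time estimator tends to $1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first two claims follow by substitution. Each hypothesis of Corollary \ref{cor_tiers} implies the third one, so we may apply part (b) with $C$ large and $\delta=(\log p)^{-1/2}$. An unsuccessful group has loss at least $1-p^{-\delta}$, and the risk is thus at least $(1-p^{-\delta})^2$.
\end{proof}

Since $\kappa$ may be an arbitrarily large power of $p$, under these hypotheses the exponent $2$ can be improved neither in Theorem \ref{th_hard} nor in Theorem \ref{th_alg}.

\section{Conclusion}
Ill-conditioning does not prevent learning a mutual linear structure statistically. Under the stated cryptographic assumptions it does prevent learning it in polynomial time, until the number of groups reaches $\kappa^2$ up to polynomial factors in the other parameters. The lower bound is a worst case, asymptotic statement with large constants, and it does not exclude better methods for particular structures such as Toeplitz. Two questions remain open: the exact power of $p$ in the threshold, and whether $\delta$ can be taken independent of the running time.

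\appendices
\section{}
\label{ap_stat}
\begin{proof}[Proof of Theorem \ref{th_stat}]
To a tuple $Q\in\mathcal F(r,\infty)$ associate the law $\mu_Q$ of $(k,\x)$, where $k$ is uniform and $\x\sim\NN(\bm0,\Q_k)$. Then ${\rm TV}(\mu_Q,\mu_{Q'})$ is the average of the TV distances of the groups. Let $\mathcal A$ be the class of the sets on which the density of some $\mu_Q$ exceeds that of some $\mu_{Q'}$. Membership of $(k,\x)$ in such a set reads
\[
\x^T\big(\det(\Q_k)\,{\rm adj}(\Q_k')-\det(\Q_k')\,{\rm adj}(\Q_k)\big)\x-u_k>0
\]
for suitable reals $u_1,\dots,u_K$. Write each tuple through $r$ basis matrices and $rK$ coefficients. The left side becomes a polynomial of degree at most $4p$ in $v=2r(l+K)+K$ parameters.

By Warren's bound \cite{gj}, $V\geqslant v$ polynomials of degree at most $\Delta$ in $v$ variables have at most $(8e\Delta V/v)^v$ sign patterns. The VC dimension $V$ of $\mathcal A$ is therefore $O(v\log(2p))$.

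The empirical measure $\widehat\mu$ of the $nK$ independent points $(k,\x_k^i)$ has mean $\mu_Q$. Symmetrization and chaining \cite[Chapters 3--4]{dl}, which do not require identical distributions, give
\[
\EE\sup_{A\in\mathcal A}|\widehat\mu(A)-\mu_Q(A)|=O\big(\sqrt{V/(nK)}\big).
\]
Let $\widehat Q$ minimize $\sup_{\mathcal A}|\widehat\mu-\mu_{Q'}|$ over $Q'\in\mathcal F(r,\infty)$ to within $1/(nK)$. It can be chosen measurably from a countable dense subset. The distance ${\rm TV}(\mu_{\widehat Q},\mu_Q)$ is attained on $\mathcal A$, so it is at most $2\sup_{\mathcal A}|\widehat\mu-\mu_Q|+1/(nK)$. Now apply (\ref{eq_tv}).
\end{proof}

\section{}
\label{ap_enc}
We use the elementary bound $\sum_{i\leqslant t}x^i/i!\leqslant(ex/t)^t$, valid for $x\geqslant t$.

\begin{proof}[Proof of Lemma \ref{lem_int}]
The numbers $x_j=\ip\av{\sv_j}$ are independent and bounded by $12N$. Let $z^2=N/h^\gamma$, and call $x_j$ an outlier if $|x_j|\geqslant12z\sqrt N=12Nh^{-\gamma/2}$. The probability of $J$ or more outliers is at most
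\[
(2m_0e^{-z^2/2})^J\leqslant e^{-Jz^2/4}=e^{-N}.
\]

Otherwise choose $t$ nodes $\xi_1,\dots,\xi_t$ consisting of the outliers and of zeros, and let $P$ be the Hermite interpolant of $\cos$ at these nodes. At least $t-J$ nodes are zero, so $P\in\mathcal V$. At an outlier $P$ is exact. At any other $x_j$ the remainder formula gives
\[
|P(x_j)-\cos x_j|\leqslant\frac{\prod_i|x_j-\xi_i|}{t!}\leqslant\frac{(24N)^t}{t!}h^{-\gamma(t-J)/2}\leqslant(24eh)^t\,\Gamma^{-\gamma/4}\leqslant\Gamma^{2-250C^2}\leqslant p^{-C-2}.
\]
In Newton's form of $P$ the divided difference of order $i$ is at most $1/i!$ in absolute value, and all $|\xi_i|\leqslant12N$. Hence $\sum_i|w_i|(12N)^i\leqslant\sum_{i<t}(24N)^i/i!\leqslant(24eh)^t\leqslant\Gamma^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_pen}]
Index the coordinates of $\mathbb R^D$ by the multi-indices $\alpha\in\mathbb Z_{\geqslant0}^N$ with $|\alpha|\leqslant t$, starting from $\alpha=0$. For $\alpha\neq0$ let $i$ be its last nonzero position, and let its parent $\alpha^-$ be obtained by decreasing $\alpha_i$ by one. Write $\beta\sqsubseteq\alpha$ if $\beta$ is $\alpha$ or one of its ancestors. Define
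\[
(\bm\Psi\vv)_0=v_0,\qquad(\bm\Psi\vv)_\alpha=v_\alpha-\frac{a_i}{\sqrt{\alpha_i}}\,v_{\alpha^-}.
\]
This matrix is unit triangular, and each row involves at most one $a_i$, which proves 1).

Let $\bm\varphi$ have entries $\varphi_\alpha=\av^\alpha/\sqrt{\alpha!}$. Substitution along the tree gives
\[
(\bm\Psi^{-1})_{\alpha\beta}=\binom\alpha\beta^{-1/2}\varphi_{\alpha-\beta}\,\bm1\{\beta\sqsubseteq\alpha\},
\]
and in particular $\bm\Psi^{-1}\ev_0=\bm\varphi$. For $P=\sum_iw_ix^i$ let $\bm\psi$ have entries $\psi_\alpha=w_{|\alpha|}|\alpha|!\,\sv^\alpha/\sqrt{\alpha!}$. The multinomial theorem gives $\ip{\bm\varphi}{\bm\psi}=P(\ip\av\sv)$.

Let $\X$ have entries
\[
X_{\beta,\alpha-\beta}=\binom\alpha\beta^{-1/2}\psi_\alpha\qquad\text{for }0\neq\beta\sqsubseteq\alpha,
\]
and zeros elsewhere. It does not depend on $\av$, and by construction $\X=\Pm_1\X$ and $\X\bm\varphi=\Pm_1\bm\Psi^{-T}\bm\psi$. Set
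\[
\B=\bm\psi\ev_0^T-\bm\Psi^T\X,
\]
which is linear in $P$ and affine in $\av$. Since $\ev_0^T\bm\Psi^{-1}=\ev_0^T$,
\[
\bm\Psi^{-T}\B\bm\Psi^{-1}=(\bm\Psi^{-T}\bm\psi-\X\bm\varphi)\ev_0^T-\X\bm\Psi^{-1}\Pm_1=\ip{\bm\varphi}{\bm\psi}\Pm_0-\Pm_1\X\bm\Psi^{-1}\Pm_1.
\]
This proves 2).

For 3), the multinomial theorem and $i!\norm\sv^{2i}\leqslant(36tN)^i\leqslant(12N)^{2i}$ give
\[
\norm{\bm\varphi}^2=\sum_{i\leqslant t}\frac{\norm\av^{2i}}{i!}\leqslant(4eh)^t\leqslant\Gamma^2,\qquad\norm{\bm\psi}^2=\sum_iw_i^2\,i!\,\norm\sv^{2i}\leqslant\Gamma^4.
\]
The rows of $\bm\Psi$, $\bm\Psi^{-1}$ and $\X$ have norms at most $\sqrt{1+4N}\leqslant\Gamma$, $\norm{\bm\varphi}$ and $\norm{\bm\psi}$, respectively. There are $D\leqslant\Gamma^2$ rows, so the three Frobenius norms are at most $\Gamma^2$, $\Gamma^2$ and $\Gamma^3$. The claim follows.
\end{proof}

\section{}
\label{ap_sim}
\begin{proof}[Proof of Lemma \ref{lem_sim}]
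By the symmetry of the noise, $\EE\cos(jb)=c_j\cos(jx)$. Hence
\[
U_i(b)=2^{-i}\sum_{j=0}^i\binom ij\frac{\cos((i-2j)b)}{c_{i-2j}}
\]
has mean $\cos^ix$, and $|U_i|\leqslant e^{i^2}\leqslant\rho^i$ for $i\leqslant J$. Let $\phi$ be the standard normal density and ${\rm He}_i$ the monic Hermite polynomials, which are orthogonal in $L^2(\phi)$ with squared norms $i!$. Put
\[
f(v,b)=\sum_{i=0}^J\frac{\mu^iU_i(b)}{i!}{\rm He}_i(v).
\]
We have $|\mu^iU_i|\leqslant\rho^{-3i}$, so $\int f\phi=1$ and $\int f^2\phi\leqslant2$. Bounding the coefficients of ${\rm He}_i$ by their absolute values in the generating function gives
\[
|f(v,b)-1|\leqslant\exp(\rho^{-3}|v|+\rho^{-6}/2)-1\leqslant\tfrac12\qquad\text{for }|v|\leqslant\rho.
\]
By the Cauchy-Schwarz inequality, $\int_{|v|>\rho}|f|\phi\leqslant2e^{-\rho^2/4}\leqslant e^{-N}$.

Draw $v\sim\phi$ and accept it with probability $\frac12f(v,b)\bm1\{|v|\leqslant\rho\}$. Repeat until acceptance, and after $3N$ rejections return a standard normal variable. Each trial succeeds with probability at least $1/3$. Given $b$, the density of the output is therefore within $4e^{-N}$ of $f\phi$ in $L^1$.

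Finally, $\EE_bf(v,b)$ consists of the terms $i\leqslant J$ of the series $\sum_i(\mu\cos x)^i{\rm He}_i(v)/i!$, which is the density of $\NN(\mu\cos x,1)$ divided by $\phi$. The remainder has $L^2(\phi)$ norm at most $\mu^J\leqslant\rho^{-4J}\leqslant e^{-N/20}$. The TV error is at most $\frac12(e^{-N/20}+4e^{-N})\leqslant e^{-N/20}$.
\end{proof}

\end{document}
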